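\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Neural networks with non-standard units]{Sharp negative results for approximation using
neural networks with non-standard units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many units with a non-standard activation function are needed by a neural
network of fixed size that approximates all functions of $d$ variables in $L^q$. The answer is $d$.
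With only $d-1$ such units, whatever their activation functions, and with any number of standard
units (ReLU, sigmoid, GELU, \dots), there are continuous targets whose approximation errors decay
as slowly as prescribed. For networks whose standard units are ReLU units we classify all
architectures: density is possible if and only if some non-standard unit has at least $d-1$
non-standard ancestors. This threshold is also sharp for uniform approximation with a continuous
activation function.
\end{abstract}

\maketitle

\section{Introduction}

A feedforward neural network with input $x\in\R^d$ is described by a finite directed acyclic
graph. Its vertices, the \emph{units}, and its output compute the functions
\begin{equation}\label{eq:net}
  z_i(x)=\sigma_i\Big(w^i\cdot x+b_i+\sum_{j\to i}c_{ij}\,z_j(x)\Big),
  \qquad
  N(x)=w^0\cdot x+b_0+\sum_i c_i\,z_i(x),
\end{equation}
where $\sigma_i:\R\to\R$ is the activation function of the unit $i$. Layered networks are obtained
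by setting some of the weights equal to zero. We call $j$ an \emph{ancestor} of $i$ if a directed
path of positive length leads from $j$ to $i$.

For the activation functions used in practice, higher accuracy requires larger networks. This is
not true of all activation functions. Starting from Kolmogorov's superposition theorem \cite{Kol},
Maiorov and Pinkus \cite{MP} constructed one for which a network of \emph{fixed} size approximates
every continuous function on a compact set $K\subset\R^d$. Smaller networks were given in
\cite{Ism,GI}, elementary activation functions with this property in \cite{Y1,SYZ}, and
quantitative and Sobolev versions in \cite{FLWW,LYZ}. In \cite{MMY} the number of distinct units
is reduced to $\mathcal O(d)$, and it is shown that width $d$ is necessary.

All these constructions contain units that are not found in ordinary networks. This leads to the
problem studied here: \emph{if standard units are available in any fixed number, how many
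non-standard units does such a network need, and how must they be connected?} Which structural
elements make a formula of fixed size universal is the subject of Yarotsky's paper \cite{Y2}. The
problem above is our formulation of this question for unrestricted activation functions.

To state it precisely, fix an o-minimal expansion of the real field \cite{vdD}. The word
\emph{definable} always refers to this structure, with parameters allowed. Semialgebraic functions
are always definable. By Wilkie's theorem \cite{Wil}, the structure can be chosen so that the
logistic function, $\tanh$, $\arctan$, softplus, ELU, SiLU and GELU are definable as well. An
\emph{architecture} $\A$ is a finite directed acyclic graph in which each unit is either
\emph{standard}, and then carries a definable activation function, or \emph{free}. We let
$\NN(\A)$ be the set of all functions \eqref{eq:net} obtained by choosing the weights and, for each
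free unit separately, an arbitrary Borel activation function. The subset in which all free units
use a given function $\sigma$ is denoted by $\NN_\sigma(\A)$. We write
\[
  E(f,\NN(\A))_{L^q(K)}:=\inf_{N\in\NN(\A)}\|f-N\|_{L^q(K)} .
\]

The known obstructions concern special cases. At least one free unit is needed when the other
activation functions are piecewise Pfaffian \cite{Y1}. A single layer of units with certain
transcendental activation functions, such as the sine, is not sufficient \cite{Y2}. Networks with
one hidden layer are sums of ridge functions, and so they are subject to the lower bounds of
\cite{Mai} when $d\ge2$; see \cite{GSSV} for ridge functions of several variables. The width bound
of \cite{MMY} counts all units, and gives no information once standard units may be added.

The closest work is that of Almira, Lopez-de-Teruel, Romero-L\'opez and Voigtlaender \cite{ALRV}.
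They prove that approximation errors can decay arbitrarily slowly in two situations: for one hidden
layer with any continuous activation function and $d\ge 2$, and for any number of layers with a
rational or spline activation function. We take our strategy from their paper. An unknown
activation function is replaced by an arbitrary one, the network is restricted to one-dimensional
sets on which it cannot oscillate much, and a gap independent of the size of the network is
converted into a single difficult target, following the principle of Shapiro \cite{Sha} and of
Almira and Oikhberg \cite{AO}. The new difficulty is that a network containing both kinds of units
may oscillate arbitrarily on every line segment.

Our negative results apply to architectures satisfying one of the following conditions.
\begin{itemize}
\item[(A)] There are at most $d-1$ free units.
\item[(B)] The standard activation functions are semialgebraic, and each free unit has at most
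  $d-2$ ancestors other than piecewise linear standard units.
\end{itemize}
Let $K$ have nonempty interior, let $0<q<\infty$, and let $\{\varepsilon_n\}$ be a null-sequence.
In Section~\ref{sec:few} we prove that, for any architectures $\A_1,\A_2,\dots$ satisfying (A),
there is $f\in C(K)$ with
\[
  E(f,\NN(\A_n))_{L^q(K)}\ge\varepsilon_n\qquad\text{for all } n\in\N .
\]
In Section~\ref{sec:many} we prove the same under (B), which places no limit on the number of free
units. For sets with nonempty interior, the two situations of \cite{ALRV} are the case of (B) in
which no unit has an ancestor and the case of (A) with no free unit. In particular, (B) explains
the restriction $d\ge2$ in the first of them.

In Section~\ref{sec:sharp} we show that neither condition can be relaxed by one. If $\A$ consists
of ReLU units and free units, then for a suitable continuous $\sigma$
\[
  \NN_\sigma(\A)\text{ is dense in }L^q(K)
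  \iff
  \text{some free unit has at least $d-1$ free ancestors.}
\]
Thus the least number of free units in a network of fixed size that is dense in $L^q(K)$ is exactly
$d$. For uniform approximation with continuous activation functions, the least possible bound on
the number of free ancestors in such a ReLU network is again $d-1$, one less than in Kolmogorov's
formula. In that setting we determine the least number of free units only up to a constant factor:
it lies between $d$ and $3d-2$.

\section{A negative result for networks with fewer than $d$ free units}\label{sec:few}

We begin with a criterion that will be used for both negative results. Put $I=[0,1]$, write $|B|$
for Lebesgue measure, and let $\sgn t=1$ for $t\ge0$ and $\sgn t=-1$ for $t<0$. For $M\in\N$, let
$\xi_\nu$, $\nu\in(\Z/M\Z)^d$, be independent uniform random signs, and define
\[
  \chi_M(x):=\xi_{\lfloor Mx\rfloor\bmod M}\quad(x\in\R^d),
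  \qquad
  \rho_M(\A):=\Ex\sup_{N\in\NN(\A)}\Big|\int_{I^d}\chi_M\,\sgn N\,dx\Big| .
\]
The networks satisfying (A) are not closed under addition, so they do not form an approximation
scheme in the sense of \cite{AO}. We therefore pass from the gap to the target directly.

\begin{prop}\label{prop:lethargy}
Let $\{\A_n\}_{n\in\N}$ be architectures with $\lim_{M\to\infty}\rho_M(\A_n)=0$ for each $n$. Let
$K\subset\R^d$ be compact with nonempty interior, let $0<q<\infty$, and let $\varepsilon_n\to0$.
Then there is $f\in C(K)$ with $E(f,\NN(\A_n))_{L^q(K)}\ge\varepsilon_n$ for all $n$.
\end{prop}

\begin{proof}
Choose disjoint closed cubes $Q_1,Q_2,\ldots\subset K$ and affine bijections $T_j$ of $\R^d$ with
$T_j(I^d)=Q_j$. Next choose $1=n_1<n_2<\cdots$ such that
\[
  a_j:=\frac1j+\Big(\frac{8}{|Q_j|}\Big)^{1/q}\sup_{n\ge n_j}|\varepsilon_n|\longrightarrow0 .
\]
Fix $j$. For large $M$ we have $\sum_{n<n_{j+1}}\rho_M(\A_n)\le1/2$. Hence some outcome $\chi$ of
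$\chi_M$ satisfies $\int_{I^d}\chi\sgn N\le1/2$ for all $N\in\NN(\A_n)$ and all $n<n_{j+1}$. For
these $N$, the subset of $I^d$ where $\chi\ne\sgn N$ has measure at least $1/4$, and
$|\chi-N|\ge1$ on it. Take $g_j\in C(\R^d)$, supported in $I^d$, with $|g_j|\le1$ and
$|\{x\in I^d: g_j\ne\chi\}|\le1/8$. Then
\begin{equation}\label{eq:gap}
  |\{x\in I^d:|g_j-N|\ge1\}|\ge1/8\qquad(N\in\NN(\A_n),\ n<n_{j+1}).
\end{equation}

The function $f=\sum_ja_j\,g_j\circ T_j^{-1}$ is continuous, because its terms have disjoint
supports and $a_j\to0$. If $n_j\le n<n_{j+1}$ and $N\in\NN(\A_n)$, then also
$a_j^{-1}N\circ T_j\in\NN(\A_n)$. Thus \eqref{eq:gap} gives
$\|f-N\|_{L^q(K)}\ge a_j(|Q_j|/8)^{1/q}\ge\varepsilon_n$.
\end{proof}

Taking $q=1$ and replacing $\varepsilon_n$ by $|K|\varepsilon_n$, we get the same conclusion for
the uniform norm.

To estimate $\rho_M$ we use the maximal inequality
\begin{equation}\label{eq:max}
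  \Ex\max_{\lambda\in\Lambda}\Big|\sum_\nu\lambda_\nu\xi_\nu\Big|
  \le\sqrt{2\log(2\,\#\Lambda)}\;\max_{\lambda\in\Lambda}\|\lambda\|_2
\end{equation}
for finite sets $\Lambda$ of vectors; see \cite[Section~2.5]{BLM}. We also need some standard facts
from \cite[Chapters~3, 4, 5 and~7]{vdD}. Recall that a family of sets or functions indexed by
$\theta$ is definable if it is definable jointly in $\theta$ and its other variables, and that
first-order constructions, such as interiors, suprema and derivatives, preserve definability.

\begin{theorem}[\cite{vdD}]\label{thm:omin}
The following statements hold.
\begin{itemize}
\item[(O1)] The members of a definable family of sets have a bounded number of connected
  components. For each member of a definable family of functions on $I$, there is a partition of
  $I$ into a bounded number of intervals (possibly points) on which it is monotone.
\item[(O2)] Definable sets are Borel, and their boundaries are null sets. A definable function on
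  an open set is $C^1$ on an open subset of full measure.
\item[(O3)] For a definable family of sets there is $C$ such that its members cut out at most
  $CP^C$ subsets from any set of $P\ge1$ points.
\end{itemize}
\end{theorem}

The next lemma is well known in tame geometry (compare \cite{YC}). We include the short proof.

\begin{lemma}\label{lem:cube}
For a definable family of subsets of $I^j$ and $\eta>0$, there is $h>0$ such that every member of
measure greater than $\eta$ contains a closed axis-parallel cube of side $h$.
\end{lemma}

\begin{proof}
For a member $B_0$, put $B_p=\{y:y+[0,h]e_p\subset B_{p-1}\}$ for $1\le p\le j$. With $h$ as an
additional parameter, these sets form definable families. By (O1), each of them meets every
axis-parallel line in at most $b$ intervals, where $b$ does not depend on $h$. Fubini's theorem
gives $|B_{p-1}\setminus B_p|\le bh$. If $jbh<\eta$, then $B_j$ contains a point $y$, and
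$y+[0,h]^j\subset B_0$.
\end{proof}

We shall remove the free units one at a time. The input of the first free unit is definable. On a
level set of this input, the output of the unit is just one more real parameter, so the input of
the second free unit is definable there. Each step costs one dimension. The following notion
describes the integrals that arise.

For $0\le k\le d-1$, a \emph{$k$-family} $\F$ consists of a definable set $\Theta$ and definable
maps
\begin{gather*}
  \gamma:\Theta\times I^{k+1}\to I^d,\qquad W:\Theta\times I^{k+1}\times\R^k\to[-1,1],\\
  S_i:\Theta\times I^{k+1}\times\R^{i-1}\to\R\qquad(1\le i\le k),
\end{gather*}
such that $y_1,\dots,y_{k+1}$ occur, at fixed positions, among the coordinates of
$\gamma(\theta,y)$. Given $\theta\in\Theta$ and Borel functions $h_1,\dots,h_k:\R\to\R$, put
\[
  u_i(y)=h_i\big(S_i(\theta,y,u_1(y),\dots,u_{i-1}(y))\big),\qquad
  w(y)=W(\theta,y,u_1(y),\dots,u_k(y)),
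\]
and define
\[
  \|\chi\|_\F:=\sup_{\theta,h_1,\dots,h_k}
  \Big|\int_{I^{k+1}}\chi(\gamma(\theta,y))\,w(y)\,dy\Big| .
\]

\begin{prop}\label{prop:slice}
For every $k$-family $\F$ we have $\Ex\|\chi_M\|_\F\to0$ as $M\to\infty$.
\end{prop}

\begin{proof}
We argue by induction on $k$ and suppress $\theta$ in the notation. Constants $C$ depend only on
$\F$.

\smallskip\noindent
\textbf{Step 1 (The case $k=0$).}
By (O1) and the second mean value theorem, it suffices to estimate the supremum of
$|\int_0^b\chi_M(\gamma(y))\,dy|$ over $\theta$ and $b\in I$. Again by (O1), $I$ splits into at most
$CM$ intervals on which $\lfloor M\gamma\rfloor$ is constant. With $t_i=i/M^2$, $0\le i<M^2$, the
integral therefore differs by at most $C/M$ from
\[
  M^{-2}\sum_{t_i<b}\chi_M(\gamma(t_i))=\sum_\nu\lambda_\nu\xi_\nu .
\]
Here $\lambda_\nu\ge0$ and $\sum_\nu\lambda_\nu\le1$. One coordinate of $\gamma(y)$ equals $y$, so
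$\lambda_\nu\le1/M$ and hence $\|\lambda\|_2^2\le1/M$. The vector $\lambda$ is determined by the
number of $t_i<b$ and by which of the inequalities $\gamma_p(t_i)\ge n/M$ hold, where
$1\le p\le d$ and $1\le n\le M$. By (O3), at most $CM^C$ vectors $\lambda$ occur. Now
\eqref{eq:max} proves the claim.

\smallskip\noindent
\textbf{Step 2 (Decomposition of the cube).}
Let $k\ge1$ and $s(y):=S_1(\theta,y)$. Let $U$ be the set of interior points of $I^{k+1}$ near which
$s$ is $C^1$. Split $U$ into the set $U_0$ where $\nabla s=0$ and the sets $U_p$, $1\le p\le k+1$,
where $\nabla s\neq0$ and $p$ is the first index maximizing $|\partial_ps|$. A line parallel to
$e_p$ meets $U_p$ in a bounded number of intervals, and $s$ is strictly monotone on each of them.
Let $U_{p,\ell}$ be the union, over all these lines, of the $\ell$-th interval. By (O2), the
interiors of $U_0$ and of the sets $U_{p,\ell}$ partition $I^{k+1}$ up to a null set. They form
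finitely many definable families, so we may estimate the integral over each such interior $D$
separately.

If $D$ is the interior of $U_0$, then $s$ takes at most $C$ values $t$ on $D$, by (O1). On
$D\cap\{s=t\}$ the function $u_1$ equals the constant $u=h_1(t)$. For fixed $y_1$, the integral over
this set in the remaining variables belongs to a $(k-1)$-family $\F'$ with parameters
$(\theta,y_1,t,u)$, the indicator of the set being included in $W$. So the integral over $D$ is
bounded by $C\|\chi_M\|_{\F'}$, and the induction hypothesis applies.

\smallskip\noindent
\textbf{Step 3 (Control of the Jacobian).}
Now let $D$ be the interior of $U_{p,\ell}$, say with $p=1$, and write $y=(y_1,z)$, $z\in I^k$. The
map $y\mapsto(s(y),z)$ is a $C^1$ diffeomorphism of $D$ onto an open set $D^*$. Write its inverse
as $(t,z)\mapsto(\psi(t,z),z)$ and put $J=|\partial_t\psi|$. Extend $\psi$ and $J$ by zero outside
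$D^*$. For $0<\delta<1$, define
\[
  m(t):=\sup_Z\,\inf_{z\in Z}J(t,z),
\]
where $Z$ runs over the closed axis-parallel cubes of side $\delta$ in $I^k$. This number is
finite, because a fixed finite set meets every $Z$. Since $\delta^km(t)\le\int J(t,z)\,dz$ and
$\iint J=|D|\le1$, we have
\begin{equation}\label{eq:m}
  \int_\R m(t)\,dt\le\delta^{-k}.
\end{equation}

We claim that the set
\[
  B:=\{(y_1,z)\in D: J(s(y_1,z),z)>m(s(y_1,z))\}
\]
contains no closed axis-parallel cube of side $k\delta$. Suppose that it contains one, with center
$(y_1^0,z^0)$, and put $t=s(y_1^0,z^0)$. On this cube $\partial_1s$ has constant sign, say positive,
and $|\partial_ps|\le\partial_1s$ for all $p$. Let $Z$ be the cube of side $\delta$ centered at
$z^0$. For $z\in Z$, differentiation along the segments issuing from the center gives
\[
  s(y_1^0-k\delta/2,z)\le t\le s(y_1^0+k\delta/2,z).
\]
Hence there is $y_1$ with $(y_1,z)\in B$ and $s(y_1,z)=t$. It follows that
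$\{t\}\times Z\subset D^*$ and that $J(t,\cdot)>m(t)$ on $Z$. As $J$ is continuous on $D^*$ and $Z$
is compact, this contradicts the definition of $m(t)$.

The sets $B$ form a definable family with parameters $(\theta,\delta)$. Given $\eta>0$, the claim
and Lemma~\ref{lem:cube} thus provide $\delta$ such that $|B|\le\eta$ for every $\theta$.

\smallskip\noindent
\textbf{Step 4 (Slicing).}
Put $\widetilde J=J/m$ where $0<J\le m$, and $\widetilde J=0$ elsewhere. Changing variables, we get
\[
  \int_{D\setminus B}(\chi_M\circ\gamma)\,w\,dy
  =\int_\R m(t)\int_{I^k}\chi_M\big(\gamma(\psi(t,z),z)\big)\,
     w(\psi(t,z),z)\,\widetilde J(t,z)\,dz\,dt .
\]
Wherever $\widetilde J(t,z)\ne0$, the value $u_1(\psi(t,z),z)$ equals $u=h_1(t)$, which does not
depend on $z$. Moreover $0\le\widetilde J\le1$. Therefore the inner integral belongs to a
$(k-1)$-family $\F''$ with parameters $(\theta,t,u)$ and with the Borel functions $h_2,\dots,h_k$.
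By \eqref{eq:m}, the absolute value of the integral over $D$ is at most
$\eta+\delta^{-k}\|\chi_M\|_{\F''}$, for all $\theta,h_1,\dots,h_k$. Take expectations, let
$M\to\infty$, and then let $\eta\to0$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:A}
Let $K\subset\R^d$ be compact with nonempty interior and let $0<q<\infty$. Let
$\{\A_n\}_{n\in\N}$ be architectures with at most $d-1$ free units each. For every null-sequence
$\{\varepsilon_n\}_{n\in\N}$ there is $f\in C(K)$ such that
\[
  E(f,\NN(\A_n))_{L^q(K)}\ge\varepsilon_n\qquad\text{for all } n\in\N .
\]
The same holds for the uniform norm.
\end{theorem}

\begin{proof}
Fix $n$. After adding isolated units, we may assume that $\A_n$ has exactly $d-1$ free units. Number
them so that ancestors come first, and let $\theta$ be the vector of all weights. The argument of
the $i$-th free unit is a definable function $S_i$ of $\theta$, of $x$ and of the outputs of the
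preceding free units. Likewise, $\sgn N$ is a definable function $W$ of $\theta$, of $x$ and of the
outputs of all free units. With $\gamma(\theta,x)=x$ we obtain a $(d-1)$-family, so
$\rho_M(\A_n)\to0$ by Proposition~\ref{prop:slice}. Proposition~\ref{prop:lethargy} completes the
proof.
\end{proof}

\section{A negative result for networks with arbitrarily many free units}\label{sec:many}

With $d$ or more free units, there need not be a curve on which all of them are constant. We shall
instead restrict the network to large finite sets on which each free unit takes relatively few
values. Piecewise linear functions are understood to have finitely many pieces; in this section they
need not be continuous. We first find a substitute for the inclusion of shallow networks in the
sums of ridge functions, on which \cite{ALRV} relies.

\begin{lemma}\label{lem:ridge}
If $\A$ satisfies \textup{(B)}, then there are $r\in\N$ and a semialgebraic function $G$, depending
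only on $\A$, such that every $N\in\NN(\A)$ has the form
\[
  N(x)=G\big(\theta,x,R_1(x),\dots,R_r(x)\big)\qquad(x\in\R^d).
\]
Here $\theta$ is the vector of weights, and each $R_\ell:\R^d\to\R$ is constant on all lines
parallel to some unit vector $v_\ell$.
\end{lemma}

\begin{proof}
Call a unit \emph{simple} if it is standard and piecewise linear. A \emph{mode} of a free unit $i$
is a choice of one piece for each of its simple ancestors. Given a mode, consider the subnetwork
formed by $i$ and its ancestors, and replace each simple activation function by the chosen affine
function on all of $\R$. Let $R$ be the function that $i$ then computes.

This subnetwork has at most $d-1$ units that are not simple, $i$ included. After the replacement,
the argument of each of them is an affine function of $x$ plus a linear combination of the outputs
of earlier ones. Some unit vector $v$ is orthogonal to the gradients of these affine functions,
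since there are at most $d-1$ of them. By induction, the outputs of all these units, and $R$ in
particular, are constant in the direction $v$.

Let $R_1,\dots,R_r$ be the functions so obtained from all pairs of a free unit and a mode. (If
there is no free unit, take $r=1$ and $R_1=0$.) To compute $N(x)$, evaluate the units in the order
of the graph. When a free unit is reached, the values already computed show which pieces its simple
ancestors use at $x$, and its output is $R_\ell(x)$ for the corresponding mode. This procedure
defines a semialgebraic function $G$.
\end{proof}

We also need Warren's bound \cite{War}, in the form given in \cite[Corollary~2.1]{GJ}, and
McDiarmid's inequality \cite[Theorem~6.2]{BLM}.

\begin{theorem}[\cite{War,GJ,BLM}]\label{thm:tools}
\textup{(a)} A list of $P$ real polynomials of degree at most $D$ in $V\le P$ variables takes at
most $(8eDP/V)^V$ sign vectors in $\{-1,0,1\}^P$.

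\textup{(b)} If $Z$ is a function of $P$ independent random signs, and changing one sign changes
$Z$ by at most $c$, then $Z\ge\Ex Z+\kappa$ with probability at most $\exp(-2\kappa^2/(Pc^2))$, for
every $\kappa>0$.
\end{theorem}

Counting sign vectors is a familiar method for ridge functions \cite{Mai}. Here we count them on
generalized arithmetic progressions. This count is related to the composition lemma of Chernikov
and Hempel in model theory \cite{CH}.

\begin{theorem}\label{thm:B}
The conclusions of Theorem~\ref{thm:A} hold for every sequence $\{\A_n\}_{n\in\N}$ of architectures
satisfying \textup{(B)}.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lethargy}, it is enough to show that $\rho_M(\A)\to0$ when $\A$ satisfies
(B). Let $r$ and $G$ be as in Lemma~\ref{lem:ridge}. Constants $C$ depend only on $\A$. Fix a large
integer $L$ and $0<\kappa\le1/2$, and put $P=L^r$. For $N\in\NN(\A)$ with directions
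$v_1,\dots,v_r$, define
\[
  a_j:=\sum_{\ell=1}^r j_\ell\,\kappa(2L)^{-\ell}v_\ell,\qquad j\in\{0,\dots,L-1\}^r .
\]
Since $(L-1)\sum_{\ell\ge1}(2L)^{-\ell}\le1/2$, we have
\begin{equation}\label{eq:sep}
  \|a_j\|_2\le\kappa/2,\qquad \|a_j-a_{j'}\|_2\ge\kappa(2L)^{-r}/2\quad(j\ne j').
\end{equation}
For the second inequality, consider the first index at which $j$ and $j'$ differ.

\smallskip\noindent
\textbf{Step 1 (Few sign vectors).}
The value $R_\ell(x+a_j)$ does not depend on $j_\ell$. Regard these $rL^{r-1}$ values, together with
$\theta$, $x$ and the vectors $\kappa(2L)^{-\ell}v_\ell$, as $V\le CL^{r-1}$ independent real
variables. The sign of $G$ is determined by the signs of a fixed finite list of polynomials. Hence
$(\sgn N(x+a_j))_j$ is determined by the signs of $CP$ polynomials of degree at most $C$ in these
$V$ variables. By Theorem~\ref{thm:tools}(a), this vector lies in a set $\Pi\subset\{\pm1\}^P$ that
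depends only on $\A$ and $L$ and satisfies $\log\#\Pi\le CL^{r-1}\log L$. Define
\[
  \Delta(e):=\max_{\pi\in\Pi}\Big|\frac1P\sum_j\pi_je_j\Big|,\qquad e\in\{\pm1\}^P .
\]
By \eqref{eq:max}, the mean of $\Delta$ is at most $\mu_L:=C\sqrt{(\log L)/L}$.

\smallskip\noindent
\textbf{Step 2 (Averaging).}
The symmetric difference of $I^d$ and $I^d+a_j$ has measure at most $d\kappa$. Averaging over $j$,
we obtain
\begin{equation}\label{eq:avg}
  \Big|\int_{I^d}\chi_M\sgn N\,dx\Big|
  \le d\kappa+\int_{I^d}\Delta\big((\chi_M(x+a_j))_j\big)\,dx .
\end{equation}
Write $x=(\nu+\omega)/M$ with $\nu\in\{0,\dots,M-1\}^d$ and $\omega\in[0,1)^d$. Then
$\chi_M(x+a_j)=\xi_{\nu+o_j}$, where $o_j=\lfloor\omega+Ma_j\rfloor\bmod M$. By \eqref{eq:sep}, the
$o_j$ are distinct as soon as $M$ exceeds a bound independent of $N$ and $\omega$. The last integral
in \eqref{eq:avg} is then at most $\max_oZ_o$, where
\[
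  Z_o:=M^{-d}\sum_\nu\Delta\big((\xi_{\nu+o_j})_j\big)
\]
and $o$ runs over the at most $M^{dP}$ tuples of $P$ distinct elements of $(\Z/M\Z)^d$.

We have $0\le Z_o\le1$ and $\Ex Z_o\le\mu_L$. Changing one sign changes at most $P$ terms of the
sum, each by at most $2/P$, so it changes $Z_o$ by at most $2M^{-d}$. Theorem~\ref{thm:tools}(b)
and a union bound give
\[
  \rho_M(\A)\le d\kappa+\mu_L+\kappa+M^{dP}\exp(-\kappa^2M^d/2).
\]
Let $M\to\infty$, and then let $L\to\infty$ and $\kappa\to0$.
\end{proof}

\begin{remark}
For $d\ge2$, Theorem~\ref{thm:B} covers ReLU networks of any depth and width in which all the units
of one layer, at any position, are given arbitrary activation functions. By \cite{MP}, the
corresponding statement for two such layers is false.
\end{remark}

\section{Sharpness of the negative results}\label{sec:sharp}

As in \cite{MP}, one activation function can imitate all continuous ones. Enumerate the polynomials
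with rational coefficients as $p_1,p_2,\dots$, and fix for this section a function
$\sigma\in C(\R)$ with $\sigma(2n+t)=p_n(t)$ for $t\in I$ and $n\in\N$.

\begin{lemma}\label{lem:sigma}
If $N\in\NN(\A)$ is computed with continuous activation functions only, then $N$ is a uniform limit
on $I^d$ of elements of $\NN_\sigma(\A)$.
\end{lemma}

\begin{proof}
For each free unit, take a compact interval whose interior contains the range of its argument on
$I^d$. By the Weierstrass theorem, its activation function is a uniform limit on this interval of
functions $t\mapsto\sigma(\lambda t+\mu)$, and $\lambda,\mu$ can be absorbed into the weights. By
uniform continuity and induction along the graph, the outputs of all units converge uniformly.
\end{proof}

In the density proofs below we may assume $K=I^d$ and $f\in C(I^d)$, by an affine change of
variables, the Tietze theorem and the density of $C(K)$ in $L^q(K)$. The first of them uses
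Kolmogorov's device of assigning different numbers to different small cubes \cite{Kol}.

\begin{theorem}\label{thm:class}
Let $\A$ consist of ReLU units and free units. Let $K\subset\R^d$ be compact with nonempty interior
and let $0<q<\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] Some free unit of $\A$ has at least $d-1$ free ancestors.
\item[(b)] $\NN_\sigma(\A)$ is dense in $L^q(K)$.
\item[(c)] $E(f,\NN(\A))_{L^q(K)}=0$ for every $f\in C(K)$.
\end{itemize}
In particular, $d$ free units suffice for density in $L^q(K)$, while by Theorem~\ref{thm:A} fewer do
not, whatever standard units are used.
\end{theorem}

\begin{proof}
Clearly (b) implies (c). If (a) fails, then $\A$ satisfies (B), and Theorem~\ref{thm:B} with
$\A_n=\A$ shows that (c) fails.

Suppose that (a) holds for the unit $i_0$. Attach the coordinates $x_1,\dots,x_d$ bijectively to
$i_0$ and $d-1$ of its free ancestors. For each ancestor of $i_0$, keep one outgoing edge that leads
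to $i_0$ or to another ancestor of $i_0$, and give all other edges weight zero. The edges kept form
a tree with root $i_0$. For a unit $i$ of the tree, let $C(i)$ be the set of indices of the
coordinates attached to units of its subtree.

Choose disjoint closed intervals $J_1,\dots,J_M\subset I$ of length $(1-1/M)/M$, and put
$Q_\nu=J_{\nu_1}\times\dots\times J_{\nu_d}$. Working from the leaves, we arrange that the output of
each unit $i\ne i_0$ of the tree is constant on every $Q_\nu$, with a value that is an injective
function of $(\nu_p)_{p\in C(i)}$.

Suppose that this has been done for the children of a unit $i$. A generic linear combination of
their outputs is an injective function of the indices that they encode together. After scaling and
adding a bias, its values on the cubes are nonnegative, and distinct values differ by at least $2$.
If no coordinate is attached to $i$, pass this combination on, using ReLU or the identity. If $x_p$
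is attached to $i$, add $x_p$ to it. Different tuples $(\nu_{p'})_{p'\in C(i)}$ then give disjoint
closed intervals of arguments, and a continuous activation function can take any prescribed
constants on these intervals. For $i\ne i_0$ we prescribe distinct constants.

For $i_0$ we have $C(i_0)=\{1,\dots,d\}$. We prescribe the values of $f$ at the centers of the
cubes, and choose the activation function to be bounded by $\|f\|_\infty$. Then $z_{i_0}\to f$ in
$L^q(I^d)$ as $M\to\infty$, and Lemma~\ref{lem:sigma} yields (b).
\end{proof}

\begin{remark}
If $J_1,\dots,J_M$ partition $I$ and step functions are used as activation functions, the same proof
gives uniform approximation. So (a) is also equivalent to (c) for the uniform norm.
\end{remark}

With continuous activation functions, the gaps between the cubes cannot be ignored in the uniform
norm. The number $d-1$ of ancestors nevertheless remains sufficient, so (B) is sharp in this setting
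too.

\begin{theorem}\label{thm:uniform}
For every compact $K\subset\R^d$, the set $\NN_\sigma(\A)$ is dense in $C(K)$ for each of the
following architectures:
\begin{itemize}
\item[(a)] $d-1$ free units without ancestors, all of them feeding $3^{d-1}$ further free units;
\item[(b)] a suitable architecture, depending only on $d$, with ReLU units and $3d-2$ free units.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau(t)$ be the distance from $t$ to $2\Z$. By Lemma~\ref{lem:sigma}, we may use any continuous
activation functions in the free units.

\emph{(a)} Put $\alpha_1(t)=(t+\tau(t))/2$, $\alpha_2(t)=(t-\tau(t))/2$ and $\alpha_3(t)=t$. For
every $t$, one of $\alpha_1(t),\alpha_2(t)$ is an integer, and their sum is $\alpha_3(t)$. Hence
every $1$-periodic function $H$ satisfies
\begin{equation}\label{eq:three}
  H(s)=H(s+\alpha_1(t))+H(s+\alpha_2(t))-H(s+\alpha_3(t)).
\end{equation}

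Let $F(s,t,z)$ be continuous on $[0,\frac12]\times I\times I^j$, where $j\ge0$. Extend it to a
uniformly continuous function on $\R\times\R\times I^j$ that is $1$-periodic in $s$, and define
\[
  F_1(y,z)=F_2(y,z)=F(y,2y/M,z),\qquad F_3(y,z)=-F(y,y/M,z).
\]
For $s\in[0,\frac12]$ and $y=s+\alpha_i(Mt)$, the middle argument in the definition of $F_i$ is
within $2/M$ of $t$. So \eqref{eq:three} shows that, as $M\to\infty$,
\begin{equation}\label{eq:merge}
  \sum_{i=1}^3F_i\big(s+\alpha_i(Mt),z\big)\longrightarrow F(s,t,z)
  \quad\text{uniformly on }[0,\tfrac12]\times I\times I^j .
\end{equation}

Apply \eqref{eq:merge} to $f$, with $s=x_1/2$, $t=x_2$ and a large $M=M_2$. In each resulting term,
rescale the bounded first argument affinely into $[0,\frac12]$, and apply \eqref{eq:merge} again with
$t=x_3$, using the same large $M_3$ for all terms. After $d-1$ steps, $f$ is approximated to any
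given accuracy by
\[
  \sum_{i=1}^{3^{d-1}}g_i\Big(w^i\cdot x+b_i+\sum_{p=2}^dc_{ip}\,\tau(M_px_p)\Big),
  \qquad g_i\in C(\R).
\]
This function is computed by the architecture in (a).

\emph{(b)} For $d=1$ this is (a), so let $d\ge2$. We use shifted grids as in \cite{Kol}. We may
assume that $f$ is uniformly continuous on $\R^d$ with $0\le f\le1$. Choose disjoint open intervals
$A_1',\dots,A_d'\subset(0,2)$ and nondegenerate closed intervals $A_\ell\subset A_\ell'$. Take
continuous functions $\beta_\ell$ and $\omega_\ell$, piecewise linear on $[0,2]$, as follows. The
function $\beta_\ell$ satisfies $\beta_\ell(t+2)=\beta_\ell(t)+1$, and on $[0,2]$ it increases from
$0$ to $1$ across $A_\ell$ and is constant on either side. The function $\omega_\ell:\R\to I$ is
$2$-periodic, vanishes on $A_\ell$, and equals $1$ on $[0,2]\setminus A_\ell'$. For $M\ge2$, put
\[
  \varphi_\ell(x)=x_1+2\sum_{p=2}^d(M+1)^{p-2}\beta_\ell(Mx_p),\qquad
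  \Omega_\ell(x)=\min_{2\le p\le d}\omega_\ell(Mx_p).
\]
Choose $g\in C(\R)$ such that, for $x_1\in I$ and integers $0\le\nu_p\le M$,
\[
  g\Big(x_1+2\sum_{p=2}^d(M+1)^{p-2}\nu_p\Big)=f(x_1,2\nu_2/M,\dots,2\nu_d/M).
\]
If $x\in I^d$ and $\Omega_\ell(x)>0$, then each $\beta_\ell(Mx_p)$ is an integer in $[0,M]$ within
$1$ of $Mx_p/2$. For large $M$ we thus have $|g(\varphi_\ell(x))-f(x)|\le\varepsilon$ at all such
points. Each of the $d-1$ numbers $Mx_p$ lies, modulo $2$, in at most one $A_\ell'$, so every $x$
has some $\ell$ with $\Omega_\ell(x)=1$. Consequently
\[
  N:=\max_{1\le\ell\le d}\min\{g\circ\varphi_\ell,\ \Omega_\ell\}
\]
satisfies $|N-f|\le\varepsilon$ on $I^d$.

It remains to count the free units. The map $t\mapsto(\tau(t),\tau(t+\frac12))$ is a piecewise
linear homeomorphism of $\R/2\Z$ onto the boundary of a square. Therefore $\omega_\ell(t)$ and
$\beta_\ell(t)-t/2$ are fixed continuous piecewise linear functions of $\tau(t)$ and
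$\tau(t+\frac12)$. Such functions, as well as maxima and minima, are computed by ReLU networks
\cite[Theorem~2.1]{ABMM}. So $N$ needs $2(d-1)$ free units for $\tau(Mx_p)$ and
$\tau(Mx_p+\frac12)$, and $d$ more for $g$. The graph does not depend on $f$ or $M$.
\end{proof}

\begin{remark}
Two questions are not answered here. We do not know the exact least number of free units for uniform
approximation with continuous activation functions when $d\ge2$; Theorems~\ref{thm:A} and
\ref{thm:uniform} place it between $d$ and $3d-2$. Nor do we know whether the classification in
Theorem~\ref{thm:class} extends to standard units that are not piecewise linear, because the proof
of Theorem~\ref{thm:B} needs straight level lines.
\end{remark}

\end{document}
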